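# On Minimax Theory of Recurrent Neural Networks in Heterogeneous Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural temporal point process (TPP) is usually trained on sequences from many different individuals. The available excess risk bounds for recurrent neural network (RNN)-based TPPs, however, assume that all sequences share one Poisson or Hawkes intensity. We remove this assumption. Each of the $n$ sequences has its own baseline and excitation function, of smoothness $s$, drawn from an arbitrary unknown distribution on function space. For the identity link and other analytic links, we prove that the minimax excess risk has exact order $n^{-2s/(2s+1)}$. Learning the whole population thus has the same rate as learning one function of one variable. If the link has a kink, as ReLU does, the minimax risk is $n^{-1/2+o(1)}$ however large $s$ is. One penalized tanh RNN of bounded depth attains both exponents without knowing the link or the smoothness. The main tool is an entropy bound for convex hulls of holomorphic images that has no logarithmic loss.

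## 1 Introduction

RNN-based TPPs (Du et al., 2016; Mei and Eisner, 2017) are fitted to collections of event sequences, such as the records of many patients or customers. Chen, Fang and Yu (2024) established excess risk bounds for them when all sequences follow one classical model. For a baseline of smoothness $s_0$ and an excitation function of smoothness $s_1$, their rate for linear Hawkes processes is
$$\tilde O\Big(n^{-\frac12\min\{\frac{s_0}{s_0+1},\frac{s_1-1}{s_1+4}\}}\Big).$$
For a bounded Lipschitz link and exponential excitation, it is $\tilde O(n^{-1/4})$. Gyotoku, Muni Toke and Yoshida (2025) obtained nearly optimal rates for feedforward networks when the intensity depends on a covariate of fixed dimension.

If one Hawkes model is correct, it can be fitted directly, and such fits are competitive on many benchmarks (Mehrtens, Buettner and Stegle, 2026). A theory of neural TPPs should therefore cover data that no single classical model describes. A basic source of such data is heterogeneity, since individuals differ in their baselines and in their responses to events. The best predictor must then infer the individual from a short history, using a population distribution that it also has to learn.

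Mixtures of Hawkes processes (Xu and Zha, 2017) and in-context TPP models (Berghaus et al., 2025) address heterogeneity in practice. The standard rate theory for mixtures and empirical Bayes concerns a finite-dimensional latent parameter (Ghosal and van der Vaart, 2001; Cannella et al., 2026). Here the latent parameter is a pair of functions, and we know of no earlier minimax analysis for this problem.

There are three difficulties.

(a) *Infinite-dimensional mixing.* The unknown is an arbitrary distribution on a function space. Each draw is seen only through a bounded expected number of events.

(b) *Loss of structure.* The population intensity is in general neither additive nor Markov. After $k$ events it is a function of $k+1$ variables, and $k$ is unbounded.

(c) *Cost of the posterior.* The network has to average over that function space with no more weights, up to logarithms, than a single baseline requires.

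For (a), we expand the likelihood into blocks, keep the low-dimensional blocks exactly, and replace the others by averages over a few individuals. For (b), we localize separately for each $k$, at a cost $e^{o(k)}$ that the tail of the event number absorbs. For (c), we show that the resulting terms have small tanh networks.

Our contributions are as follows.

(i) For analytic links, the minimax excess risk over all populations is of order $n^{-2s/(2s+1)}$, where $s=s_0\wedge s_1$. Heterogeneity does not cost even a logarithm.

(ii) For links with a break in any derivative, the minimax exponent is $1/2$. Softplus and ReLU links therefore lead to different rates for populations.

(iii) The architecture of Chen, Fang and Yu, with a sparsity penalty, adaptively attains both exponents. For a homogeneous population, the resulting exponents already improve on those quoted above.

Section 2 gives the setting and Section 3 the main theorems. Sections 4 and 5 treat the stochastic and approximation errors. Section 6 explains the effect of a kink, and Section 7 concludes. The proofs are in the supplementary material, Sections 8–10.

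## 2 Preliminaries

### 2.1 Framework Specification

We observe independent copies $S_1,\dots,S_n$ of a sequence $S=(t_1,\dots,t_{N_e})$ in a fixed window $(0,T]$. A *history with $k$ events* is a point
$$x=(t_1,\dots,t_k,t)\in\Delta_k:=\{0<t_1<\dots<t_k<t\le T\}.$$
For such a history we put $t_0=0$ and $t_{k+1}=t$. An intensity is a positive function $\lambda$ on $\bigcup_k\Delta_k$ that defines a non-explosive process. Along $x$, we write $\lambda(v)$ for its value at time $v\le t$ given the events before $v$. Define
$$\mathrm{loss}(\lambda,S)=-\sum_{i=1}^{N_e}\log\lambda(t_i)+\int_0^T\lambda,\qquad q_\lambda(x)=\prod_{i=1}^k\lambda(t_i)\,e^{-\int_0^t\lambda}.$$
The density of $S$ under $\lambda$ is $p_\lambda=e^{-\mathrm{loss}(\lambda,\cdot)}$.

If $\lambda^*$ is the true intensity, the excess risk is $\mathrm{ER}(\lambda)=\mathbb E[\mathrm{loss}(\lambda,S)-\mathrm{loss}(\lambda^*,S)]$ for a fresh sequence $S$. By the compensator formula,
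$$\mathrm{ER}(\lambda)=\mathrm{KL}(p_{\lambda^*}\|p_\lambda)=\sum_{k\ge0}\int_{\Delta_k}q_{\lambda^*}\,\mathrm{kl}(\lambda^*,\lambda).\tag{1}$$
Here $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, and $(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a,b)\le(a-b)^2/b$.

### 2.2 RNN Structure

We use the RNN-TPP of Chen, Fang and Yu (2024). For $t\in(t_j,t_{j+1}]$, the input is $h^{(0)}(t)=(t,t-t_j)^\top$, and
$$h^{(l)}(t)=\tanh\big(W_x^{(l)}h^{(l-1)}(t)+W_h^{(l)}h^{(l)}(t_j)+b^{(l)}\big),\qquad 1\le l\le L,$$
with $h^{(l)}(0)=0$. The intensity $\lambda_w(t)$ is $W_x^{(L+1)}h^{(L)}(t)+b^{(L+1)}$ clipped to $[l_f,u_f]$. The vector $w$ lists all weights and biases, and $\|w\|_0$ counts its nonzero entries.

Put $\ell=\log n$. Given $L$ and $A\ge3$, take width $n$, entries bounded by $\exp(\ell^A)$, $l_f=1/\ell$ and $u_f=\ell^2$. The estimator is $\hat\lambda=\lambda_{\hat w}$, where
$$\hat w\in\arg\min_w\Big\{\sum_{i=1}^n\mathrm{loss}(\lambda_w,S_i)+\ell^{A+2}\|w\|_0\Big\}.\tag{2}$$

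### 2.3 Populations of Classical TPPs

Fix a link $\Psi:\mathbb R\to\mathbb R$. An individual $\theta=(\nu,\mu)$ has the Hawkes intensity
$$\lambda_\theta(t)=\Psi(u_\theta(t)),\qquad u_\theta(t)=\nu(t)+\sum_{t_i<t}\mu(t-t_i).$$
Poisson processes have $\mu=0$, and self-correcting processes have a negative constant $\mu$. We abbreviate $p_{\lambda_\theta},q_{\lambda_\theta}$ to $p_\theta,q_\theta$.

A *population* is a Borel probability measure $\Pi$ on individuals. For each sequence, a new unobserved $\theta$ is drawn from $\Pi$, and the events then follow $\lambda_\theta$. Thus
$$p_{\lambda^*}=\int p_\theta\,d\Pi,\qquad q_{\lambda^*}=\int q_\theta\,d\Pi,\qquad \lambda^*=\frac{\int\lambda_\theta q_\theta\,d\Pi}{\int q_\theta\,d\Pi}.\tag{3}$$
The excess risk compares a learner with the Bayes predictor that knows $\Pi$.

### 2.4 Notations

$C^s$ is the Hölder space on $[0,T]$, understood as $W^{s,\infty}$ for integer $s$. We write $\mathcal N(\cdot,\epsilon)$ for covering numbers by closed balls and $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. For a multi-index $\alpha$, let $\tau(\alpha)=\prod_e(\alpha_e+1)$.

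Constants $c,C>0$ may change between lines. They may depend on the model class, but not on $n$ or $\Pi$. The symbol $\tilde O$ hides powers of $\ell$. All statements concern sufficiently large $n$, uniformly in $\Pi$.

## 3 Main Results

Fix $s_0>1/2$, $s_1>1$ and $B_0,B_1>0$, and put $s=s_0\wedge s_1$.

(A1) $\|\nu\|_{C^{s_0}}\le B_0$ and $\|\mu\|_{C^{s_1}}\le B_0$.

(A2) $\Psi$ is Lipschitz, and $\lambda_\theta\ge B_1$ on every history.

Let $\Theta$ be the set of individuals satisfying these assumptions. No stability condition is imposed. The minimax risk is
$$\mathcal R_n=\inf_{\tilde\lambda}\sup_{\Pi:\,\Pi(\Theta)=1}\mathbb E\,\mathrm{ER}(\tilde\lambda),$$
where the infimum is over all estimators. We distinguish two kinds of link.

(A3) *Analytic link.* $\Psi$ extends holomorphically, with bounded derivative, to a strip $|\mathrm{Im}\,z|<\varsigma$. Also, for some $x_*\in(-B_0,B_0)$, we have $\Psi'(x_*)\ne0$ and $\Psi\ge B_1$ on $[x_*,\infty)$.

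(A4) *Kinked link.* $\Psi\ge B_1$ on $\mathbb R$, and $\Psi=\Psi_{\rm sm}+\Psi_+$ near some $x_*\in(-B_0,B_0)$. Here $\Psi_{\rm sm}\in C^\infty$, the function $\Psi_+$ vanishes to the left of $x_*$, and $|\Psi_+(x_*+z)|\ge cz^{\gamma_0}$ for some finite $\gamma_0$ and all small $z>0$.

The second part of (A3) is needed only for the lower bound. Assumption (A3) covers the identity when $B_1<B_0$, and $B_1$ plus the softplus or logistic function. Assumption (A4) covers $B_1+\max(z,0)$. More generally, it covers piecewise smooth links bounded below by $B_1$ that have a jump in some derivative at $x_*$.

**Theorem 1 (Analytic link).** *Under (A1)–(A3),*
$$c\,n^{-2s/(2s+1)}\le\mathcal R_n\le C\,n^{-2s/(2s+1)}.$$
*The lower bound already holds over populations consisting of one individual.*

**Theorem 2 (Kinked link).** *Under (A1), (A2) and (A4), for every $\varepsilon>0$,*
$$c_\varepsilon\,n^{-1/2-\varepsilon}\le\mathcal R_n\le\tilde O(n^{-1/2}).$$
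*The lower bound uses only $C^\infty$ baselines and excitation functions.*

**Theorem 3 (RNN-TPP).** *There are absolute constants $L,A$ such that, under (A1) and (A2), the estimator (2) satisfies*
$$\sup_\Pi\mathbb E\,\mathrm{ER}(\hat\lambda)\le C\ell^{2A+4}\,n^{-1/2}.$$
*If (A3) also holds, then*
$$\sup_\Pi\mathbb E\,\mathrm{ER}(\hat\lambda)\le C\ell^{2A+4}\,n^{-2s/(2s+1)}.$$

**Remark 1.** Take the identity link and $\mu=0$. The class then consists of all Cox processes whose random intensity lies in a $C^{s_0}$ ball and is at least $B_1$. Theorem 1 and its proof give the minimax rate $n^{-2s_0/(2s_0+1)}$ for this class, which is the rate for one Poisson process.

**Remark 2.** The slower rate in Theorem 2 is caused by heterogeneity. For any Lipschitz link, (1) and Lemma 1 below give $\mathrm{KL}(p_\theta\|p_{\theta'})\le C\|\theta-\theta'\|_\infty^2$. The set $\Theta$ has sup-norm entropy $O(\epsilon^{-1/s})$. By Lemma 6(a), a homogeneous population can therefore be learned at rate $n^{-2s/(2s+1)}$.

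## 4 Stochastic Error

### 4.1 Main Variance Term

The following oracle inequality adapts the argument of Barron and Cover (1991). It reduces Theorem 3 to the construction of a sparse network.

**Theorem 4.** *Under (A1) and (A2),*
$$\mathbb E\,\mathrm{ER}(\hat\lambda)\le C\ell^2\inf_w\Big\{\mathrm{ER}(\lambda_w)+\frac{\ell^{A+2}\|w\|_0+1}{n}\Big\}.$$

### 4.2 Key Techniques

#### 4.2.1 Tail of the Event Number

**Lemma 1.** *There are $C_0\ge1$ and $c_0>0$ such that, for every population,*
$$B_1\le\lambda^*\le U_k:=C_0(k+1)\ \text{ on }\Delta_k,\qquad \mathbb P(N_e\ge k)\le e^{-c_0k},\qquad\int_{\Delta_k}q_{\lambda^*}\le Te^{-c_0k}.$$

*Proof.* The first claim follows from (A1), (A2) and (3). The process is therefore dominated by a pure birth process with rates $U_k$, which has at least $k$ births with probability $(1-e^{-C_0T})^k$. The last integral equals $\int_0^T\mathbb P(k\text{ events before }t)\,dt$. ∎

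Throughout, the truncation level is $K=\lceil2\ell/c_0\rceil$.

#### 4.2.2 Complexity of a Holomorphic Convex Hull

Let $X$ be a complex Banach space and $H$ a complex Hilbert space. Let $d\ge1$, and let $V_j\subset X$ be subspaces with $\dim V_j\le d2^j$ for $j\ge1$. Put
$$\mathcal G=\{g=(g_j)_{j\ge1}:\ g_j\in V_j,\ \|g_j\|\le2^{-js}\}.$$

**Theorem 5.** *Let $s>1/2$, and let $\Phi$ be holomorphic from the open ball of radius $25$ in $X$ into the closed unit ball of $H$. For every $\epsilon>0$,*
$$\log\mathcal N\Big(\overline{\mathrm{conv}}\Big\{\Phi\Big(\sum_jg_j\Big):g\in\mathcal G\Big\},\epsilon\Big)\le e^{Cd}\epsilon^{-1/s},$$
*where $C$ depends only on $s$.*

The closest results concern Kolmogorov widths. Cohen and DeVore (2016) showed that a holomorphic map turns widths $O(N^{-s})$ into widths $O(N^{-t})$ for $t<s-1$. We follow their use of dyadic pieces and localization. Li and Zhang (2026) reached every $t<s$ and showed that $t=s$ can fail. Theorem 5 reaches the endpoint for the entropy of the convex hull in a Hilbert space.

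The proof rests on the following expansion. For $j\ge1$ and $m\ge0$, let $F_{j,m}(g)$ be the coefficient of $z^{j+m}$ in
$$z\longmapsto\Phi\Big(\sum_{i\le j}z^ig_i\Big)-\Phi\Big(\sum_{i<j}z^ig_i\Big).\tag{4}$$
Choose a basis of each $V_i$. Regard the coordinates $y=(y_e)$ of $g_1,g_2,\dots$ as separate variables, and give each coordinate of $g_i$ the weight $i$. Let $\mathcal A_{j,m}$ be the set of multi-indices of total weight $j+m$ whose heaviest variable has weight $j$.

**Lemma 2.** *Put $r_{j,m}=2^{1-js-m(s-1/8)}$ and $\eta=1/(16s)$.*

*(i) On $\mathcal G$, we have $\Phi(\sum_jg_j)=\Phi(0)+\sum_{j,m}F_{j,m}(g)$. Each $F_{j,m}$ is bounded by $r_{j,m}$ there, and is $r_{j,m}$-Lipschitz for the norm $\max_{i\le j}2^{is}\|g_i\|$.*

*(ii) We have*
$$F_{j,m}(g)=\sum_{\alpha\in\mathcal A_{j,m}}\frac{y^\alpha}{\alpha!}\,\partial^\alpha\Phi(0),\qquad\sum_{\alpha\in\mathcal A_{j,m}}\tau(\alpha)^2\le e^{Cd}2^{j+(1+\eta)m}.$$

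#### 4.2.3 From Populations to Cells

Extend $\nu$ and $\mu$ to $2T$-periodic functions by bounded linear extension operators for their Hölder norms. Let $X_k$ be the space of pairs of continuous complex $2T$-periodic functions, with norm
$$\|(\nu,\mu)\|_k=\|\nu\|_\infty+(k+1)\|\mu\|_\infty.$$
Then $|u_\theta|\le\|\theta\|_k$ along every history in $\Delta_k$.

**Lemma 3.** *Fix $\delta\in(0,1)$. For each $k$ there is $d_k\le C_\delta(k+1)^{1/s_1}$ with the following properties.*

*(i) There are nested spaces $V_j\subset X_k$, spanned by sines and cosines in either component, whose degree and dimension are at most $d_k2^j$.*

*(ii) $\Theta$ has a Borel partition into $M_k\le(C_\delta(k+2))^{2d_k}$ nonempty cells $\omega$, with real centers $\theta_\omega\in V_1$.*

*(iii) Every $\theta\in\omega$ equals $\theta_\omega+\delta\sum_jg_j(\theta)$, where $g(\theta)\in\mathcal G$ is real and measurable in $\theta$.*

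For an accuracy $\epsilon\in(0,1)$, set $\epsilon_k=\epsilon e^{c_0k/8}$. Since $s_1>1$, we have $M_ke^{Cd_k}=e^{o(k)}$. Hence, for each fixed $r>0$,
$$\sum_{k\le K}M_ke^{Cd_k}(1+\epsilon_k^{-r})\le C\epsilon^{-r}+n^{o(1)}.\tag{5}$$

Put $c_1=1\wedge(c_0/8)$, $\rho=T^{-1}\wedge(c_1B_1/4)$ and $\Gamma_k=e^{1+c_1(k+1)}$. We will give each cell a real reference intensity $\lambda_\omega$ such that, along all histories in $\Delta_k$,
$$|\lambda_\theta-\lambda_\omega|\le\rho/2\qquad(\theta\in\omega).\tag{6}$$
Then $B_1/2\le\lambda_\omega\le2U_k$. For $\iota\in\{0,1\}$ and a complex function $\lambda$ with $|\lambda-\lambda_\omega|\le\rho$, define
$$R_\iota[\lambda](x)=\prod_{i=1}^{k+\iota}\frac{\lambda(t_i)}{\lambda_\omega(t_i)}\,\exp\Big(-\int_0^t(\lambda-\lambda_\omega)\Big).\tag{7}$$
Each ratio is within $c_1/2$ of $1$, so $\Gamma_k^{-1}\le|R_\iota[\lambda]|\le\Gamma_k$.

Write $q_\omega=q_{\lambda_\omega}$. Let $H_\omega$ be the $L^2$ space of the probability density proportional to $q_\omega$ on $\Delta_k$. Put $\Pi_\omega=\Pi(\omega)$, omit cells of mass zero, and let
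$$f_{\omega,\iota}=\int R_\iota[\lambda_\theta]\,d\Pi(\theta\mid\omega),\qquad Q_\iota=\sum_\omega\Pi_\omega q_\omega\lambda_\omega^\iota f_{\omega,\iota}.\tag{8}$$
By (3), $Q_0=q_{\lambda^*}$ and $\lambda^*=Q_1/Q_0$ on $\Delta_k$.

**Lemma 4.** *For $k\le K$ and $\iota\in\{0,1\}$, let real functions $\hat f_{\omega,\iota}$ satisfy*
$$\sum_\omega\Pi_\omega\|\hat f_{\omega,\iota}-f_{\omega,\iota}\|_{H_\omega}^2\le\Gamma_k^2\epsilon_k^2,$$
*and define $\hat Q_\iota$ from them as in (8). Let $\kappa\ge1$, and suppose that $B_1/\kappa\le\lambda\le\kappa U_k$ on every $\Delta_k$. Suppose also that, for $k\le K$,*
$$|\lambda-\lambda^*|\le|\hat Q_1/\hat Q_0-\lambda^*|+1/n\quad\text{wherever }\hat Q_0\ge Q_0/2.$$
*Then $\mathrm{ER}(\lambda)\le C\kappa^3(\epsilon^2+1/n)$.*

## 5 Approximation Error

In both theorems of this section, $L$ and $A$ are sufficiently large absolute constants, and $w$ belongs to the class of Section 2.2.

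### 5.1 Analytic Case

**Theorem 6.** *Assume (A1)–(A3), and put $\epsilon=n^{-s/(2s+1)}$. For every population there is an RNN-TPP with*
$$\mathrm{ER}(\lambda_w)\le C\ell^6\epsilon^2,\qquad\|w\|_0\le\ell^An\epsilon^2.\tag{9}$$

The first layer stores the event times. The upper layers evaluate short expansions of $Q_0$ and $Q_1$ and divide them. Evaluating the compensator accurately for every term would be too expensive. We integrate it in closed form in the blocks that are kept exactly, and randomize it in the sampled blocks.

### 5.2 Lipschitz Case

**Theorem 7.** *Under (A1) and (A2) alone, (9) holds with $\epsilon=n^{-1/4}$.*

Here every block is sampled. Finer resolutions of an individual cost more weights but need fewer samples, as in multilevel Monte Carlo (Giles, 2008).

## 6 Effect of a Kink in the Link

Suppose that the excitation function has a separate slope at each of $k+1$ lags. Then $u_\theta$ can depend on a prescribed linear combination of $k+1$ event times, and a kink in $\Psi$ produces a ridge in the likelihood. Different individuals give ridges in different directions. Such families also underlie entropy lower bounds for shallow networks (Siegel and Xu, 2024).

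**Lemma 5.** *Assume (A4), let $\theta_*=(x_*,0)$, and fix $k\ge1$. There is a set $\mathcal E$ of sequences with $k+1$ events for which the following holds. For all small $h>0$, there are $M\asymp h^{-k/2}$ individuals $\theta_a=(\nu_a,\mu_a)\in\Theta$, with $C^\infty$ components and $\|\mu_a\|_\infty\le Ch$, such that*
$$\Big\|\sum_av_a(p_{\theta_a}-p_{\theta_*})\Big\|_{L^2(\mathcal E)}\ge c\,h^{2\gamma_0+1}\|v\|_2\qquad(v\in\mathbb R^M).$$
*The constants may depend on $k$, but not on $h$.*

The exponent of $M$ grows with $k$, while the exponent of the separation does not. Since the number of events is unbounded, $k$ can be arbitrarily large. This drives the minimax exponent down to $1/2$.

## 7 Discussion

For analytic links, an arbitrary population of Hawkes processes has the same minimax rate as one of its members. For kinked links its minimax exponent is $1/2$. One RNN-TPP estimator attains the optimal exponent in both cases.

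The results have limits. The estimator that removes all logarithms in Theorem 1 is an aggregate over a finite net, and the RNN loses a power of $\log n$. Theorem 3 concerns a global minimizer with a sparsity penalty, and its depth exceeds the four layers of Chen, Fang and Yu. The window $T$ is fixed, and the constants grow quickly with it. For links satisfying neither (A3) nor (A4), we prove only the upper bound $\tilde O(n^{-1/2})$.

---

# Supplementary Material

## 8 Proofs in Sections 3 and 4

### 8.1 Proof of Theorem 4

Let $B=\exp(\ell^A)$. Suppose that two weight vectors differ entrywise by at most $\zeta$. The sup-norm difference $e_j^{(l)}$ of their hidden states at step $j$ satisfies
$$e_j^{(l)}\le nB\big(e_j^{(l-1)}+e_{j-1}^{(l)}\big)+Cn\zeta.$$
Their intensities therefore differ by at most $\zeta(CnB)^{K+L+2}$ when $N_e\le K$.

Round $\hat w$ toward zero to a point $\tilde w$ of a grid with spacing $\zeta=\exp(-C\ell^{A+1})$. For large $C$, this changes the loss on any $S$ by at most
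$$D(S)=1/n+C\ell^2(1+N_e)\mathbf 1\{N_e>K\}.$$
Lemma 1 gives $\mathbb ED(S)\le2/n$. At most $(Cn^2B/\zeta)^m\le\exp(m\ell^{A+2}/4)$ grid points have $m$ nonzero entries.

Write $p=p_{\lambda^*}$, $p_w=p_{\lambda_w}$ and $\mathcal B(w)=-\log\int\sqrt{pp_w}\ge\mathsf H^2(p,p_w)/2$. Summing over the grid, set
$$Z=\sum_w\exp\big(n\mathcal B(w)-\tfrac12\ell^{A+2}\|w\|_0\big)\prod_{i=1}^n\sqrt{p_w(S_i)/p(S_i)}.$$
Then $\mathbb EZ\le2$. Keeping only the term $\tilde w$ and using (2), we obtain, for every fixed $w$,
$$n\mathsf H^2(p,p_{\tilde w})\le2\log Z+\ell^{A+2}\|w\|_0+\sum_i\big[\mathrm{loss}(\lambda_w,S_i)-\mathrm{loss}(\lambda^*,S_i)+D(S_i)\big].$$
Jensen's inequality gives $\mathbb E\mathsf H^2(p,p_{\tilde w})\le\mathrm{ER}(\lambda_w)+(\ell^{A+2}\|w\|_0+C)/n$.

To pass to the excess risk, use
$$\mathrm{kl}(a,b)\le C\big(1+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2.$$
We have $\log(p/p_{\tilde w})\le N_e\log(\ell U_{N_e})+T\ell^2$, which is at most $C\ell^2$ when $N_e\le K$. On $\{N_e>K,\ p>p_{\tilde w}\}$, bound the squared difference by $p$ and apply Lemma 1. This yields $\mathrm{ER}(\lambda_{\tilde w})\le C\ell^2\mathsf H^2(p,p_{\tilde w})+C/n$. Finally, $\mathrm{ER}(\hat\lambda)\le\mathrm{ER}(\lambda_{\tilde w})+2/n$. ∎

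### 8.2 Proof of Lemma 2

(i) Let $g\in2\mathcal G$ and $|z|\le2^{s-1/8}$. The arguments in (4) have norm at most $2\sum_{i\ge1}2^{-i/8}<23$. By Cauchy's estimate, $\Phi$ is $1$-Lipschitz on the ball of radius $24$. Thus (4) vanishes to order at least $j$ at zero and is bounded by $2^{1-j/8}$.

The coefficient estimate gives $\|F_{j,m}\|\le r_{j,m}$ on $2\mathcal G$. Cauchy's estimate in $g$ then gives the Lipschitz bound on $\mathcal G$. Setting $z=1$ and summing over $j$ proves the expansion, which converges absolutely.

(ii) The formula follows by comparing Taylor coefficients. Each $\alpha\in\mathcal A_{j,m}$ is a unit multi-index of weight $j$ plus some $\beta$ of total weight $m$, and $\tau(\alpha)\le2\tau(\beta)$. With $z_0=2^{-1-\eta}$,
$$\sum_{\alpha\in\mathcal A_{j,m}}\tau(\alpha)^2\le4d2^jz_0^{-m}\prod_{i\ge1}\Big(\sum_{a\ge0}(a+1)^2z_0^{ia}\Big)^{d2^i}\le4d2^jz_0^{-m}\exp\Big(Cd\sum_{i\ge1}2^{-\eta i}\Big).\qquad∎$$

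### 8.3 Proof of Theorem 5

One ball suffices if $\epsilon\ge1$. Otherwise, for an integer $J\ge0$, put
$$\gamma=\gamma_{j,m}=j+(1+2\eta)m-J,\qquad\varepsilon_{j,m}=2^{-Js-(2s-1)|\gamma|/4-m/8}.$$
Summing first over $j$ gives
$$\sum_{j,m}\varepsilon_{j,m}\le C2^{-Js}.\tag{10}$$
We cover the closed convex hull of each $F_{j,m}(\mathcal G)$ at radius $\varepsilon_{j,m}$.

*Blocks with $\gamma\le0$.* By Lemma 2(ii), the hull lies in a subspace of dimension at most
$$\sum_{\alpha\in\mathcal A_{j,m}}\tau(\alpha)^2\le e^{Cd}2^{J-|\gamma|-\eta m}.\tag{11}$$
Also $\log(1+2r_{j,m}/\varepsilon_{j,m})\le C(1+|\gamma|+m)$. By the volume bound, the entropies of these blocks sum to at most $e^{Cd}2^J$.

*Blocks with $\gamma>0$.* By Lemma 2(i), $F_{j,m}(\mathcal G)$ is an $r_{j,m}$-Lipschitz image of a unit ball of real dimension at most $4d2^j$. Lemma 6(c) bounds the entropy of its hull by $Cd2^jr_{j,m}^2/\varepsilon_{j,m}^2$. Substituting $j=J+\gamma-(1+2\eta)m$ and using $2\eta(2s-1)\le1/4$, we get
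$$2^jr_{j,m}^2/\varepsilon_{j,m}^2\le4\cdot2^{J-(2s-1)\gamma/2-m/4}.\tag{12}$$
The right side sums to at most $C2^J$. A block with $r_{j,m}\le\varepsilon_{j,m}$ is covered by the ball at zero. By (12), the remaining blocks have $j+m/4\le J+2$, so there are finitely many.

Adding the nets and $\Phi(0)$ gives a cover of radius $C2^{-Js}$ and entropy at most $e^{Cd}2^J$. Take the least $J$ for which this radius is at most $\epsilon$. ∎

### 8.4 Proof of Lemma 3

The de la Vallée Poussin operator $P_l$ is linear and produces a trigonometric polynomial of degree at most $2l$. It satisfies $\|f-P_lf\|_\infty\le C\|f\|_{C^r}l^{-r}$. Take $l=\lceil C_\delta(k+1)^{1/s_1}\rceil$ with $C_\delta$ large. Then, for all $\theta\in\Theta$ and $j\ge0$,
$$\|\theta-P_{l2^j}\theta\|_k\le\delta2^{-s-1}2^{-js}.$$
Let $V_j$ consist of the pairs of degree at most $2^{j+1}l$, and put $d_k=9l$.

The points $P_{2l}\theta$ lie in a ball of radius $C(k+1)$ in a real space of dimension at most $2d_k$. Choose a $\delta2^{-s}$-net of the stated size, and assign $\theta$ to the first net point $\theta_\omega$ within that distance of $P_{2l}\theta$. Set
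$$\delta g_1=P_{2l}\theta-\theta_\omega,\qquad\delta g_j=(P_{l2^j}-P_{l2^{j-1}})\theta\quad(j\ge2).$$
These pieces satisfy the required bounds and sum to $\theta-\theta_\omega$. ∎

### 8.5 Proof of Lemma 4

Let $k\le K$. Considering separately the cases $\hat Q_0\ge Q_0/2$ and $\hat Q_0<Q_0/2$ gives
$$|\lambda-\lambda^*|\le\frac{2|\hat Q_1-Q_1|+2\kappa U_k|\hat Q_0-Q_0|}{Q_0}+\frac1n.$$
The bounds on (7) and Lemma 1 imply
$$Q_0\ge\Gamma_k^{-1}\sum_\omega\Pi_\omega q_\omega,\qquad\int_{\Delta_k}q_\omega\le\Gamma_kTe^{-c_0k}.$$
By the Cauchy–Schwarz inequality over the cells,
$$\int_{\Delta_k}\frac{(\hat Q_\iota-Q_\iota)^2}{Q_0}\le\Gamma_k(2U_k)^{2\iota}\sum_\omega\Pi_\omega\int_{\Delta_k} q_\omega(\hat f_{\omega,\iota}-f_{\omega,\iota})^2\le CU_k^{2\iota}\Gamma_k^4e^{-c_0k}\epsilon_k^2.$$
Our choices give $\Gamma_k^4e^{-c_0k}\epsilon_k^2\le C\epsilon^2e^{-c_0k/4}$. Insert these bounds in (1), using $\mathrm{kl}(\lambda^*,\lambda)\le\kappa(\lambda-\lambda^*)^2/B_1$. The terms with $k>K$ contribute at most $C\kappa^3\sum_{k>K}U_k^2e^{-c_0k}\le C\kappa^3/n$. ∎

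### 8.6 Proof of Theorem 1

**Upper bound.** Choose $\delta$ with $25\delta<\varsigma$ and $25\delta\sup|\Psi'|\le\rho/2$, where the supremum is over the strip. Put $\lambda_\omega=\Psi(u_{\theta_\omega})$. Then (6) holds. For $\|g\|_k<25$, define
$$\Phi(g)=\Gamma_k^{-1}R_\iota[\Psi(u_{\theta_\omega+\delta g})].\tag{13}$$
At each history, this function is holomorphic in $g$ and bounded by one. It is therefore holomorphic into the unit ball of $H_\omega$.

The function $f_{\omega,\iota}/\Gamma_k$ belongs to the closed convex hull in Theorem 5. Hence $f_{\omega,\iota}$ is within $\Gamma_k\epsilon_k$ of some $\tilde f_{\omega,\iota}$ in a net that does not depend on $\Pi$ and has entropy at most $e^{Cd_k}\epsilon_k^{-1/s}$. Taking real parts makes the net real.

Round $\sqrt{\Pi_\omega}$ down to a multiple of $\epsilon/\sqrt{M_k}$, and call the square of the result $\tilde\Pi_\omega$. For $\hat f_{\omega,\iota}=(\tilde\Pi_\omega/\Pi_\omega)\tilde f_{\omega,\iota}$,
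$$\sqrt{\Pi_\omega}\,\|\hat f_{\omega,\iota}-f_{\omega,\iota}\|_{H_\omega}\le\Gamma_k\big(\sqrt{\Pi_\omega}\,\epsilon_k+2\epsilon/\sqrt{M_k}\big).$$
So the first hypothesis of Lemma 4 holds with $3\epsilon$ in place of $\epsilon$. The functions $\hat Q_\iota$ depend only on the rounded masses and the net points.

Where $k\le K$ and $\hat Q_0>0$, let $\lambda$ be $\hat Q_1/\hat Q_0$ clipped to $[B_1,U_k]$. Elsewhere let $\lambda=B_1$. Lemma 4 gives $\mathrm{ER}(\lambda)\le C(\epsilon^2+1/n)$.

Take $\epsilon=n^{-s/(2s+1)}$. By (5), the logarithm of the number of possible $\lambda$ is at most
$$\sum_{k\le K}M_k\Big[2e^{Cd_k}\epsilon_k^{-1/s}+\log\big(1+\sqrt{M_k}/\epsilon\big)\Big]\le Cn\epsilon^2.$$
Apply Lemma 6(a). Its output is a finite mixture, whose intensity is given by the formula in (3).

**Lower bound.** Let $\varphi\ge0$ be a nonzero smooth function supported in $(0,1)$. For $\sigma\in\{0,1\}^M$, put
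$$b_\sigma(v)=cM^{-s}\sum_{i=1}^M\sigma_i\,\varphi\big(M(3v/T-1)-i+1\big).$$
Use $\theta_\sigma=(x_*+b_\sigma,0)$ if $s=s_0$, and $\theta_\sigma=(x_*,b_\sigma)$ otherwise. These individuals lie in $\Theta$ for small $c$.

By (1) and Minkowski's inequality, neighboring vertices have divergence at most $C\,\mathbb E(1+N_e)^2M^{-2s-1}\le CM^{-2s-1}$. On $\Delta_1$, the functions $q_{\theta_\sigma}$ are bounded below. Thus, under $\theta_\sigma$,
$$\mathrm{ER}(\lambda)\ge c\big\|\sqrt\lambda-\sqrt{\lambda_{\theta_\sigma}}\big\|_{L^2(\Delta_1)}^2.$$
The bumps are supported in $[T/3,2T/3]$ and $\Psi'(x_*)\ne0$. The squared distance between the square roots at two vertices is therefore at least $cM^{-2s-1}$ times their Hamming distance. Lemma 6(b), with $M=\lceil Cn^{1/(2s+1)}\rceil$, finishes the proof. ∎

### 8.7 Proofs of Theorems 2 and 3

Theorem 3 follows by inserting Theorems 6 and 7 into Theorem 4. It also gives the upper bound in Theorem 2.

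For the lower bound, fix $k$ and take the individuals of Lemma 5. For $\sigma\in\{0,1\}^M$, give $\theta_a$ the mass $\sigma_a/(2M)$ and put the remaining mass on $\theta_*$. The density of a sequence is
$$p_\sigma=p_{\theta_*}+\frac1{2M}\sum_a\sigma_a(p_{\theta_a}-p_{\theta_*})\ge\frac{p_{\theta_*}}2.$$

On $\{N_e\le1/h\}$ we have $\lambda_{\theta_a}\le C$, so $p_{\theta_a}/p_{\theta_*}\le C^{N_e+1}$. Under $\theta_*$, the count $N_e$ is Poisson. If $\sigma$ and $\sigma'$ differ only at $a$, then for small $h$,
$$\mathsf H^2(p_\sigma,p_{\sigma'})\le\frac1{2M^2}\int_{N_e\le1/h}\frac{(p_{\theta_a}-p_{\theta_*})^2}{p_{\theta_*}}+\frac{e^{-c_0/h}}M\le\frac C{M^2}.$$
Take $h=c'n^{-1/k}$ with $c'$ small enough that this is at most $1/(4n)$. Then $M\asymp\sqrt n$.

The densities $p_\sigma$ are bounded on $\mathcal E$, so Lemma 5 gives
$$\|\sqrt{p_\sigma}-\sqrt{p_{\sigma'}}\|_{L^2(\mathcal E)}^2\ge c\,h^{4\gamma_0+2}M^{-2}\|\sigma-\sigma'\|_1$$
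for all $\sigma,\sigma'$. Since $\mathrm{KL}\ge\mathsf H^2$, Lemma 6(b) yields
$$\mathcal R_n\ge c\,h^{4\gamma_0+2}/M\ge c_k\,n^{-1/2-(4\gamma_0+2)/k}.$$
Choose $k\ge(4\gamma_0+2)/\varepsilon$. ∎

## 9 Proofs in Sections 5 and 6

We first fix a way to count weights. Let $b\ge\ell$ be a precision parameter. In expressions $b^C$ and in bounds on depth, $C$ is an absolute constant. A number is *moderate* if its modulus is at most $\exp(b^C)$.

A function has *cost* $W$, with $W$ moderate, if for each $b$ a feedforward tanh network approximates it uniformly within $e^{-b}$, using depth at most $C$ and at most $Wb^C$ nonzero weights, all moderate. It is *cheap* if it has cost $1$. Complex numbers are represented as pairs.

Costs add under parallel evaluation. They also add under a bounded number of compositions with moderate intermediate values. Indeed, the outer network is globally Lipschitz with a moderate constant, so it suffices to compute the inner function with $b$ replaced by a fixed power of $b$. An identity layer from Lemma 7(a), placed between stages, prevents their weight counts from multiplying. Such layers also carry values forward. Factors that are polynomial in $K$ and $d_k$ are absorbed in $b^C$.

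### 9.1 Proof of Theorem 6

Use the cells and the maps (13), with the sine and cosine bases. Fix $k\le K$, a cell $\omega$ and $\iota$. Choose $J$ with $2^J\le C(1+\epsilon_k^{-1/s})$ such that the sum (10) is at most $\epsilon_k$.

**Step 1. A finite expansion.** For $\xi\in(0,1)$, put
$$I_\xi[\lambda]=\sum_{i=0}^k(t_{i+1}-t_i)\,(\lambda-\lambda_\omega)\big(t_i+\xi(t_{i+1}-t_i)\big).$$
Its modulus is at most $T\rho\le1$, and its mean over uniform $\xi$ is $\int_0^t(\lambda-\lambda_\omega)$. Given independent uniform variables $\boldsymbol\xi=(\xi_1,\xi_2,\dots)$, replace the exponential in (7) by
$$\sum_{a\ge0}\frac{(-1)^a}{a!}\prod_{i=1}^aI_{\xi_i}[\lambda].\tag{14}$$
This is a variant of the Poisson estimator of Beskos et al. (2006). It is unbiased and has modulus at most $e$.

Denote the resulting maps by $R_\iota^{\boldsymbol\xi}$, $\Phi^{\boldsymbol\xi}$ and $F_{j,m}^{\boldsymbol\xi}$. Lemma 2 applies to every $\Phi^{\boldsymbol\xi}$, and Cauchy's formula gives $\mathbb E_{\boldsymbol\xi}F_{j,m}^{\boldsymbol\xi}=F_{j,m}$.

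Integrate the expansion of Lemma 2 against $\Pi(\cdot\mid\omega)$, and treat its blocks as follows.

- If $\gamma_{j,m}\le0$, keep the block. It is a combination of the functions $\partial^\alpha\Phi(0)$. The coefficients are moderate because $|y_e|\le2$ and $|\alpha|\le J$.
- If $\gamma_{j,m}>0$ and $r_{j,m}\le\varepsilon_{j,m}$, drop the block.
- Otherwise, replace it by the average of $\lceil r_{j,m}^2/\varepsilon_{j,m}^2\rceil$ independent copies of $F_{j,m}^{\boldsymbol\xi}(g(\theta))$. The mean squared error in $H_\omega$ is at most $\varepsilon_{j,m}^2$. Fix a realization with error at most $\varepsilon_{j,m}$. This is Maurey's argument (Pisier, 1981).

Multiplying by $\Gamma_k$ gives a real function $\hat f_{\omega,\iota}$ within $\Gamma_k\epsilon_k$ of $f_{\omega,\iota}$.

**Step 2. Cost of the kept blocks.** By Lemma 7(e), the table of all $\exp(\mathrm i\pi lt_i/T)$ with $i\le k+1$ and $|l|\le2^Jb^C$ has cost $2^J$. We show that, given this table, $\partial^\alpha\Phi(0)$ has cost $\tau(\alpha)^2$.

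For $\beta\le\alpha$, the coefficient of $y^\beta$ in the compensator is
$$c_\beta=\frac{\delta^{|\beta|}}{\beta!}\int_0^t\Psi^{(|\beta|)}(u_{\theta_\omega}(v))\prod_eu_e(v)^{\beta_e}\,dv,$$
where $e$ also denotes the basis element of the variable $y_e$. Split the integral at the event times.

On $(t_i,t_{i+1}]$, each $u_e$ is one real harmonic in $v$, with an amplitude that is affine in the table. By the binomial theorem, the product is a sum of at most $\tau(\beta)$ complex exponentials. Their frequencies are fixed and their amplitudes are cheap.

On the same interval, $u_{\theta_\omega}$ agrees with a real trigonometric polynomial of degree at most $2d_k$, bounded by $C(k+1)$ over its whole period. By Lemma 7(b), we may replace $\Psi^{(|\beta|)}$ on that range by a polynomial of degree $b^C$. The composition is a trigonometric polynomial of degree $b^C$. Its coefficients are linear combinations of its values at equally spaced points, so they are cheap.

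Integrating term by term produces only table entries and the length $t_{i+1}-t_i$. Thus $c_\beta$ has cost $\tau(\beta)$. The case $\beta=0$ needs only frequencies up to $b^C$, and shows that $q_\omega$ is cheap.

In (13), keep only the variables occurring in $\alpha$, and replace the difference of compensators by $\sum_{0\ne\beta\le\alpha}c_\beta y^\beta$. This does not change $\partial^\alpha\Phi(0)$. Given the $c_\beta$, one value of the modified function at a small real $y$ has cost $\tau(\alpha)$. By Lemma 7(f), $\tau(\alpha)$ such values give the derivative to the required precision. This proves the claim. By (11), all kept blocks together have cost $e^{Cd_k}2^J$.

**Step 3. Cost of the sampled blocks.** These blocks have $j+m/4\le J+2$. Apply Lemma 7(f) to the variable $z$ in (4). One sampled term then requires $O(J+1)$ values of $\Phi^{\boldsymbol\xi}$ at fixed real elements of $V_j$.

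Truncate (14) after $b^C$ terms. Each value now needs the intensities at $b^C$ times $v$. Each such time is some $t_i$ or a fixed convex combination of two consecutive times. The events preceding $v$ are therefore known, and $v$ and its lags are affine in the history. By Lemma 7(b) and (e), evaluating the baseline, the excitation function and the link there has cost $2^j$. Parts (c) and (d) supply the products and quotients.

Each sampled term thus has cost $2^j$. By (12), all of them together have cost $C2^J$.

**Step 4. The ratio.** By (5), all the functions $\hat Q_\iota$, for $k\le K$, have total cost
$$C\epsilon^{-1/s}+n^{o(1)}\le Cn\epsilon^2.$$
They are moderate, and $Q_0\ge B_1^ke^{-TU_k}$. Lemma 7(d) therefore gives networks $G_k$ that are within $1/(2n)$ of $\hat Q_1/\hat Q_0$ wherever $\hat Q_0\ge Q_0/2$. Each $G_k$ is moderate on all inputs, because tanh is bounded.

**Step 5. The recurrent layer.** For a small $\zeta>0$ and $t\in(t_j,t_{j+1}]$, use first-layer units
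$$v_0(t)=\tanh(\zeta t),\qquad v_i(t)=\tanh(v_{i-1}(t_j)),\quad1\le i\le K+1.$$
After $k$ events, $v_i$ is the $(i+1)$-fold iterate of tanh at $\zeta t_{k+1-i}$ if $i\le k$, and is zero otherwise. Since $|\tanh z-z|\le|z|^3/3$, the numbers $v_i/\zeta$ recover these times within $CK\zeta^2$.

A second register, started with $\tanh\zeta$, recovers the indicators $\mathbf 1\{i\le k\}$ in the same way. Their differences indicate the number of events.

Set the recurrent matrices of all higher layers to zero. These layers compute
$$\sum_{k\le K}\mathbf 1\{k\text{ events before }t\}\,G_k$$
within $1/(2n)$, provided $1/\zeta$ is a sufficiently large moderate number.

Take $b=\ell^2$, and pad the depth with identity layers. For a large absolute $A$, the weights are at most $\exp(\ell^A)$ and $\|w\|_0\le\ell^An\epsilon^2\le n$. Width $n$ therefore suffices. For $k\le K$, the interval $[l_f,u_f]$ contains $\lambda^*$, so clipping cannot increase the error. Lemma 4 with $\kappa=\ell^2$ proves (9). ∎

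### 9.2 Proof of Theorem 7

Let $\bar s=s\wedge1>1/2$. All arguments of the link below lie in an interval $[-C(k+1),C(k+1)]$. For $j\ge0$, cover it by a grid $z_0<z_1<\cdots$ of mesh $h=\delta2^{-j}$, and put
$$\Psi_j(z)=\Psi(z_0)+\sum_i\big(\Psi(z_{i+1})-\Psi(z_i)\big)\frac{1+\tanh((z-z_i)/h)}2.$$
Each sigmoid differs from the corresponding step function by at most $e^{-2|z-z_i|/h}$. Hence $|\Psi_j-\Psi|\le Ch$ on the interval. The function $\Psi_j$ has cost $2^j$.

For $\theta\in\omega$, define
$$\lambda_\theta^{(j)}=\Psi_j\big(u_{\theta_\omega+\delta(g_1+\dots+g_j)}\big),\qquad\lambda_\omega=\lambda_\theta^{(0)}.$$
Then $|\lambda_\theta^{(j)}-\lambda_\theta|\le C\delta2^{-j\bar s}$, with $C$ independent of $k$ and $\delta$. For small $\delta$, (6) holds and all $\lambda_\theta^{(j)}$ are within $\rho/2$ of $\lambda_\omega$. The function $\Psi_0$ is holomorphic and bounded by $C(k+1)$ on $|\mathrm{Im}\,z|<\delta$. Step 2 above therefore shows that $q_\omega$ is cheap.

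The functional $\Gamma_k^{-1}R_\iota^{\boldsymbol\xi}$ is holomorphic in $\lambda$ and bounded by one on the sup-norm ball of radius $\rho$ about $\lambda_\omega$. It is thus $2/\rho$-Lipschitz on the ball of radius $\rho/2$. Consequently, the increments
$$\Gamma_k^{-1}\big(R_\iota^{\boldsymbol\xi}[\lambda_\theta^{(j)}]-R_\iota^{\boldsymbol\xi}[\lambda_\theta^{(j-1)}]\big),\qquad j\ge1,$$
are bounded by $r_j=C2^{-j\bar s}$. Their means sum to $(f_{\omega,\iota}-1)/\Gamma_k$. As in Step 3, each has cost $2^j$.

Use tolerances $\varepsilon_j=c\,\epsilon_k2^{-j(2\bar s-1)/4}$, whose sum is at most $\epsilon_k$. Drop level $j$ if $r_j\le\varepsilon_j$, and otherwise sample it $\lceil r_j^2/\varepsilon_j^2\rceil$ times. The cost per cell is at most
$$C+2\sum_j2^jr_j^2/\varepsilon_j^2\le C(1+\epsilon_k^{-2}).$$
By (5), the total cost is at most $C\epsilon^{-2}+n^{o(1)}\le Cn\epsilon^2$. Steps 4 and 5 apply unchanged. ∎

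### 9.3 Proof of Lemma 5

**Step 1. The individuals.** Choose $r\in(0,T/100)$ and lags $b_0,\dots,b_k\in(3T/5,4T/5)$ that are at least $10r$ apart. Let $\varphi\in C_c^\infty(-3r,3r)$ satisfy $\varphi(v)=v$ on $[-2r,2r]$.

Choose a smooth $\bar\nu:[0,T]\to[-x_1,0]$ that equals $-x_1$ on $[0,T-r]$ and zero on $[T-r/2,T]$. Take $x_1>0$ so small that $\|x_*+\bar\nu\|_{C^{s_0}}<B_0$ and (A4) applies on $[x_*-2x_1,x_*+2x_1]$.

Let $a=(a_0,\dots,a_k)$ have $a_0=1$ and its other coordinates in $[0,1]\cap\sqrt h\,\mathbb Z$. There are $M\asymp h^{-k/2}$ such vectors. Define
$$\mu_a(v)=h\sum_{i=0}^ka_i\varphi(v-b_i),\qquad\nu_a(v)=x_*+\bar\nu(v)-h(v-T)\sum_{i=0}^ka_i.$$
These individuals belong to $\Theta$ for small $h$.

**Step 2. Their likelihoods.** Let $\mathcal E$ consist of the sequences whose events are exactly $T-b_i-y_i$, $0\le i\le k$, with $y\in[-r,r]^{k+1}$. For $v<T-r$, we have $u_{\theta_a}(v)=x_*-x_1+O(h)$, which is to the left of the kink. For $v\ge T-r$,
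$$u_{\theta_a}(v)=x_*+\bar\nu(v)+h\,a\cdot y.$$
Hence, on $\mathcal E$,
$$p_{\theta_a}(y)=m_a(y)\big(1+G(a\cdot y)\big),\qquad G(z)=\exp\Big(-\int_{T-r}^T\Psi_+(x_*+\bar\nu(v)+hz)\,dv\Big)-1.$$

Here $m_a$ is the likelihood computed with $\Psi_{\rm sm}$. It is bounded below, and its derivatives of each order are bounded, uniformly in $a$ and $h$. On $|z|\le(k+1)r$, the function $G$ is bounded and vanishes for $z\le0$. For $z>0$ it has a fixed sign, and $|G(z)|\ge c(hz)^{\gamma_0}$. The density $p_{\theta_*}$ is constant on $\mathcal E$.

**Step 3. Test functions.** Fix an integer $P>k+4\gamma_0$. Let $\phi$ equal $1$ on $(0,1]$ and vanish outside $[-1,1]$. On $[-1,0]$, take it to be a polynomial chosen so that $\int z^i\phi(z)\,dz=0$ for $0\le i<P$. Let $\chi\ge0$ be a smooth density supported in $(-r/(2k),r/(2k))^k$. Put
$$\psi_a(y)=\chi(y_1,\dots,y_k)\,\phi(a\cdot y/h).$$
For small $h$, this function is supported in $\mathcal E$.

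Suppose that $m$ has bounded derivatives up to order $P$, that $F$ is bounded and measurable, and that $a'\ne a$. We claim that
$$\Big|\int\psi_a(y)\,m(y)\,F(a'\cdot y)\,dy\Big|\le Ch^{1+P/2}.\tag{15}$$
Replace the variable $y_0$ by $z=a\cdot y$. Then $a'\cdot y=z+\sum_{i\ge1}(a_i'-a_i)y_i$. Choose $i$ with $|a_i'-a_i|\ge\sqrt h$, and translate $y_i$ so as to remove $z$ from the argument of $F$.

The integral over $y_1,\dots,y_k$ now depends on $z$ only through the smooth, compactly supported factor $\chi m$. Its $P$th derivative in $z$ is $O(h^{-P/2})$. Taylor's formula and the vanishing moments of $\phi$ give (15).

**Step 4. Conclusion.** Write $f_a=p_{\theta_a}-p_{\theta_*}$. By (15), both $\langle\psi_a,f_{a'}\rangle$ and $\langle\psi_a,\psi_{a'}\rangle$ are $O(h^{1+P/2})$ when $a\ne a'$. Taking $F=1$ in (15) also gives
$$\langle\psi_a,f_a\rangle=\int\psi_a\,m_a\,G(a\cdot y)\,dy+O(h^{1+P/2}).$$
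The last integral has a sign independent of $a$, and its modulus is at least $c\int_0^h(hz)^{\gamma_0}dz\ge ch^{2\gamma_0+1}$.

We have $\|\psi_a\|\le C$ and $Mh^{1+P/2}=o(h^{2\gamma_0+1})$. It follows that
$$\Big|\Big\langle\sum_av_a\psi_a,\sum_av_af_a\Big\rangle\Big|\ge ch^{2\gamma_0+1}\|v\|_2^2,\qquad\Big\|\sum_av_a\psi_a\Big\|\le C\|v\|_2.$$
The Cauchy–Schwarz inequality proves the lemma. ∎

## 10 Supporting Lemmas

**Lemma 6 (Standard bounds).**

*(a) (Yang and Barron, 1999.) For a finite set $\mathcal C$ of positive densities, there is an estimator $\hat p\in\mathrm{conv}\,\mathcal C$ such that, for every true density $p$,*
$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\min_{p'\in\mathcal C}\mathrm{KL}(p\|p')+\frac{\log|\mathcal C|}{n+1}.$$

*(b) (Assouad; see Tsybakov, 2009.) Let densities $p_\sigma$, $\sigma\in\{0,1\}^M$, satisfy $n\mathsf H^2(p_\sigma,p_{\sigma'})\le1/4$ for neighboring vertices. Let points $f_\sigma$ of a Hilbert space satisfy $\|f_\sigma-f_{\sigma'}\|^2\ge D\|\sigma-\sigma'\|_1$. Then every estimator based on $n$ observations has $\max_\sigma\mathbb E_\sigma\|\hat f-f_\sigma\|^2\ge MD/16$.*

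*(c) Let $\mathcal S$ be an $r$-Lipschitz image, in a Hilbert space, of the unit ball of a $D$-dimensional real normed space. Then $\log\mathcal N(\overline{\mathrm{conv}}\,\mathcal S,\epsilon)\le CDr^2/\epsilon^2$.*

In (a), $\hat p$ is the average of the $n+1$ successive Bayes predictive densities under the uniform prior. For (c), the volume bound and Dudley's inequality show that $\mathcal S$ has Gaussian width at most $Cr\sqrt D$. Its convex hull has the same width, and Sudakov's inequality gives the claim (Ledoux and Talagrand, 1991).

**Lemma 7 (Elementary tanh networks).** *Let $2\le P\le b^C$.*

*(a) Polynomials of degree at most $P$ in two real variables are cheap when their arguments and coefficients are bounded by $e^P$.*

*(b) Let $f$ be holomorphic and bounded by $e^P$ within distance $1/P$ of $[-R,R]$, where $1\le R\le P$. On that interval, $f$ is within $e^{-b}$ of a polynomial of degree $b^C$ with moderate coefficients. In particular, it is cheap.*

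*(c) The product of $P$ complex numbers bounded by $e^P$ is cheap.*

*(d) The function $1/z$ on $[e^{-P},e^P]$ is cheap.*

*(e) For $1\le W\le e^P$, the map $z\mapsto(e^{\mathrm ilz})_{|l|\le W}$ on $[-\pi,\pi]$ has cost $W$.*

*(f) Let $F$ be holomorphic and bounded by $e^P$ on the polydisc of radius $e^{-P}$, and let $|\alpha|\le P$. For $h=\exp(-b^C)$ with $C$ large, $\partial^\alpha F(0)$ is within $e^{-b}$ of a fixed linear combination, with moderate coefficients, of the values $F(h\beta)$, $\beta\le\alpha$.*

*Proof.* (a) We use finite differences, as in De Ryck, Lanthaler and Mishra (2021). The derivative $\tanh^{(a)}$ is an integer polynomial of degree $a+1$ in $\tanh$. One of the $a+2$ numbers $i/(2a+2)$, $0\le i\le a+1$, is not a root. At the corresponding point $z_0$,
$$|\tanh^{(a)}(z_0)|\ge(2a+2)^{-a-1}.$$
Cauchy's estimate gives $\|\tanh^{(a+1)}\|_\infty\le C(a+1)!$.

Take the $a$th forward difference of tanh at $z_0$ with step $hz$, and divide it by $h^a\tanh^{(a)}(z_0)$. The result uses $a+1$ units and differs from $z^a$ by at most
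$$Cha\,(a+1)!\,(2a+2)^{a+1}|z|^{a+1}.$$
Take $h=\exp(-b^C)$. Products of two numbers are obtained from squares.

(b) The neighborhood contains a Bernstein ellipse of parameter $1+cP^{-2}$. Truncate the Chebyshev series at degree $b^C$ and apply (a).

(c) We use Ben-Or's interpolation device. The product $\prod_iz_i$ is the coefficient of $y^P$ in $\prod_i(1+yz_i)$. It is recovered exactly by a $P$th difference with step $e^{-P}/(2P)$. At these nodes, $|yz_i|\le1/2$, and the value is $\exp\sum_i\log(1+yz_i)$. Truncate both Taylor series and apply (a).

(d), (e) Suppose that $f$ is holomorphic in $|\mathrm{Im}\,v|<1$, tends uniformly to zero at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Theorem 5.1 of Trefethen and Weideman (2014) gives
$$\Big|h\sum_{i\in\mathbb Z}f(ih)-\int_{\mathbb R}f\Big|\le\frac{2M}{e^{2\pi/h}-1}.$$
Apply this with $h=b^{-C}$ to the identities
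$$\int_{\mathbb R}ze^v\,\mathrm{sech}^2(ze^v)\,dv=1,\qquad\int_{\mathbb R}e^{\mathrm iv}\,\mathrm{sech}^2(Z-v)\,dv=\frac{\pi e^{\mathrm iZ}}{\sinh(\pi/2)}.$$
In both cases $M$ is an absolute constant, and $\mathrm{sech}^2=1-\tanh^2$ is cheap.

Truncating the first sum to $|v|\le b^C$ and dividing the resulting identity by $z$ proves (d). In the second sum, take $Z=2^az$ and truncate to $|v|\le2^a\pi+b^C$. This has cost $2^a$, so all dyadic frequencies up to $W$ have total cost $O(W)$. Every other frequency is a product of $O(P)$ of these values or their conjugates. Part (c) now gives (e).

(f) The mixed forward difference quotient is an average of $\partial^\alpha F$ over points within distance $Ph$ of zero. By Cauchy's estimate, the derivatives of order $|\alpha|+1$ are moderate there. ∎
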